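# Realizing Outcome-Conditioned Posteriors via Causal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on a desired outcome specifies a task without a reward function, but the resulting posterior cannot be executed, because it changes the environment's noise as well as the agent's actions. We determine how much of this posterior a policy can recover in linear systems with log-concave noise. Any trajectory distribution that changes the noise by $D$ nats is matched by a feedback policy up to $O(\sqrt{e^{2D}-1})$ posterior standard deviations, measured jointly over the whole trajectory. This rate is optimal and is independent of the dimension, the horizon, and the system. Consequently, in every norm, an outcome that can be reached within distance $\varepsilon$ with probability $\delta$ can be reached within $O(\varepsilon\log(2/\theta)/\delta)$ with probability $1-\theta$. For Gaussian noise, we also prove a converse to the outcome-driven variational bound. Finally, we show that a learned termination time with $H$ possible values improves the variational loss by a factor of order at most $H^2$, and that approximating the optimum within $H^{2-\epsilon}$ is NP-hard.

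## 1 Introduction

Probabilistic inference offers a simple way to tell an agent what to do: fix the desired outcome and infer the trajectories that lead to it. In a stochastic environment, however, those trajectories owe their success partly to good actions and partly to favorable noise. An agent can copy only the actions.

Rudner et al. [1] address this by optimizing over trajectory distributions that keep the true dynamics. They obtain a lower bound on the log-likelihood of the outcome, a dense reward, and a learned termination time. Their work leaves open how much the restriction loses. Is any executable distribution close to the posterior? If the outcome is achievable, does optimizing a dense reward get near it? How much is the learned termination time worth?

We answer these questions, up to universal constants, for linear systems. We allow arbitrary nonlinear policies and arbitrary norms, and assume neither stability nor controllability. The answers all follow from one construction. The agent simulates a posterior trajectory alongside the real one, and it cancels the difference between simulated and real noise using signed averages of other posterior trajectories.

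**Contributions.** Our main result is a dimension-free and horizon-free realization theorem for posteriors (Theorem 1). It implies that the optimal values of sparse and dense goal-reaching objectives are quantitatively equivalent (Theorem 2), which extends the classical small-ball and dilation inequalities for log-concave measures to optimally controlled systems. We then bound the gap in the objective of [1] (Theorem 3) and the benefit of its termination time (Theorem 4). The latter bound is also the threshold for efficient approximation (Theorem 5).

## 2 Preliminaries

We consider systems

$$s_{t+1}=A_ts_t+B_ta_t+G_t\eta_t+o_t$$

with a fixed initial state, fixed offsets $o_t$, unconstrained actions, and injective matrices $G_t$. In the environment, $\eta_t$ is independent of the past. Its law $\mu_t$ has a log-concave density and is isotropic, meaning that it has mean zero and identity covariance. Through $G_t$ and $o_t$, this covers all log-concave noise, including Gaussian, Laplace, uniform, and degenerate noise.

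We record a trajectory as $X=(a_0,\eta_0,\dots,\eta_{n-1},a_n)$, so that states are affine functions of $X$. Let $\mathcal F_t=\sigma(a_0,\eta_0,\dots,a_t)$. A policy $\pi$ may be randomized and history-dependent, and $P^\pi$ denotes its trajectory law. We write $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive universal constants that may change from line to line.

**Luck.** For any trajectory law $Q$, define its *luck* as

$$D(Q)=\sum_{t<n}\mathbb E_Q\,\mathrm{KL}\big(Q(\eta_t\in\cdot\mid\mathcal F_t)\,\|\,\mu_t\big).$$

The laws with zero luck are exactly the laws $P^\pi$. The chain rule gives $D(Q)\le \mathrm{KL}(Q\|P^\pi)$ for every $\pi$. In particular, for any event $O$, possibly involving extra randomness,

$$D\big(P^\pi(\cdot\mid O)\big)\le\log\frac1{P^\pi(O)}.\tag{1}$$

**Posterior Standard Deviations.** If $Q$ has covariance $\Sigma$, its Mahalanobis norm is $|z|_Q=(z^\top\Sigma^+z)^{1/2}$ on the range of $\Sigma$, and is infinite elsewhere. Equivalently,

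$$|z|_Q=\inf\{\|w\|_{L^2(Q)}:\ \mathbb E_Qw=0,\ \mathbb E_Q[wX]=z\}.$$

If $f$ is affine with linear part $f_0$, then $f_0z=\mathbb E_Q[wf(X)]$ for every such $w$. Hence every seminorm satisfies

$$\|f_0z\|\le|z|_Q\,\big(\mathbb E_Q\|f(X)\|^2\big)^{1/2}.\tag{2}$$

A bound on $|z|_Q$ therefore controls the error in all tasks at once.

**Outcome-Driven Variational Inference.** Whenever we discuss the objective of [1], the noise laws and the action prior are standard Gaussian. Let $P_t$ be the prior law of $X_{\le t}=(a_0,\eta_0,\dots,a_t)$. Up to a fixed normalizing constant, the likelihood of the outcome $g$ is $e^{-\ell_t}$, where

$$\ell_t=\|f_t(s_t,a_t)\|^p,$$

$f_t$ is affine, $\|\cdot\|$ is a seminorm, and $1\le p\le2$. This includes the true Gaussian transition density, a Laplace model with affine mean and fixed scale, and outcomes that specify only part of the state.

A *variational solution* is a policy together with a randomized rule that decides, after each action, whether to terminate. Given a prior $p_T$ on the termination time $T$, its loss is

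$$\mathcal L=\mathrm{KL}\big(\mathrm{law}(T,X_{\le T})\,\|\,p_T(t)P_t\big)+\mathbb E\,\ell_T.\tag{3}$$

Up to the normalizing constant, this is the negative of the lower bound in [1], with termination allowed to depend on the trajectory as in their Proposition 2 and their algorithm. By the chain rule, the divergence in (3) is the sum of two nonnegative terms, one for the actions up to time $T$ and one for termination.

## 3 Posterior Realization

We first work through a single noisy transition, which identifies the correct rate. We then show that the same rate holds in general and apply it to goal reaching.

### 3.1 Warm-up: Realizing a Posterior over One Transition

Let $s_1=\eta_0$ be standard Gaussian, and suppose the agent wants $s_1+a_1=0$. Consider the law $Q$ under which $a_0=0$, $\eta_0\sim\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$, and $a_1=-\eta_0$.

On observing the real noise $\xi_0$, the agent can imagine that the noise was $\eta_0=\sigma\xi_0$. Playing the imagined action $-\eta_0$ misses the outcome. Adding the correction $-(\xi_0-\eta_0)$ achieves it, and the resulting trajectory is $(1-\sigma)|\xi_0|/\sigma$ posterior standard deviations from the imagined one. An error of this size is unavoidable.

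**Proposition 1.** *For every $D\ge0$, there is a law $Q$ with luck $D$ such that, for every policy $\pi$ and every coupling of $\hat X\sim P^\pi$ and $X\sim Q$,*

$$\mathbb E|\hat X-X|_Q\ge\tfrac12\sqrt{e^{2D}-1}.$$

*Proof.* See Appendix A.1. ∎

### 3.2 Realizing Arbitrary Posteriors

In general, a correction must be chosen before the future noise is known, and errors could accumulate over time steps and coordinates. The posterior may also be far from Gaussian, for example when it comes from conditioning a nonlinear policy on success. Even so, the warm-up is the worst case up to a constant.

**Theorem 1 (Posterior Realization).** *Let $Q$ be any trajectory law with finite second moments and luck $D<\infty$. There are a policy $\pi$ and a coupling of $\hat X\sim P^\pi$ and $X\sim Q$ such that*

$$\mathbb E|\hat X-X|_Q\le C\sqrt{e^{2D}-1}.$$

*If the noise is Gaussian, the same bound holds for $(\mathbb E|\hat X-X|_Q^2)^{1/2}$.*

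*Proof.* See Appendix A.1. ∎

For comparison, two independent samples of $Q$ have mean squared distance $2\operatorname{rank}\Sigma$ in this norm. The realization error stays bounded however large that rank is.

Algorithm 1 describes the policy. The linear map $\Gamma$ is constructed in the proof and depends only on $Q$ and the noise laws. We make no claim that its sampling steps are computationally efficient.

> **Algorithm 1: Posterior Realization**
>
> For $t=0,\dots,n$:
> 1. Draw an imagined action $a_t$ from $Q$, given the imagined past.
> 2. Execute $\hat a_t=a_t+(\Gamma h)_{a_t}$. This correction depends only on $h_0,\dots,h_{t-1}$.
> 3. If $t<n$, observe the real noise $\xi_t$. Given $\xi_t$, draw $\eta_t$ from an optimal coupling of $\mu_t$ and $Q(\eta_t\in\cdot\mid\mathcal F_t)$, and set $h_t=\xi_t-\eta_t$.

### 3.3 Sparse and Dense Outcome Objectives

Fix an affine map $f$ of the trajectory and a seminorm. For instance, $\|f(X)\|$ may be the final distance to a goal or the largest deviation from a reference path. The optimal sparse and dense values are

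$$\Psi(\varepsilon)=\sup_\pi P^\pi\big(\|f(X)\|<\varepsilon\big),\qquad m=\inf_\pi\mathbb E^\pi\|f(X)\|.$$

**Theorem 2 (Sparse–Dense Equivalence).** *For all $\varepsilon,u>0$,*

$$m\,\Psi(\varepsilon)\le C\varepsilon\qquad\text{and}\qquad1-\Psi(u\varepsilon)\le2e^{-cu\Psi(\varepsilon)}.$$

*Moreover, $cm\le\inf_{\varepsilon>0}\varepsilon/\Psi(\varepsilon)\le4m$.*

*Proof.* See Appendix A.2. ∎

Suppose that some policy gets within $\varepsilon$ of the outcome with probability $\delta$. Then minimizing the dense cost, which requires no knowledge of $\varepsilon$ or $\delta$, gives mean distance $O(\varepsilon/\delta)$. Some policy also succeeds with probability $1-\theta$ at tolerance $O(\varepsilon\log(2/\theta)/\delta)$. For $\delta\le1/2$, a single uncontrolled Laplace variable shows that both rates are optimal. A union bound extends the result to unknown arrival times.

**Corollary 1.** *If some policy satisfies $\min_{1\le t\le H}\|s_t-g\|<\varepsilon$ with probability $\delta>0$, then there are a fixed time $t\le H$ and a policy with $\mathbb E\|s_t-g\|\le CH\varepsilon/\delta$.*

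## 4 Guarantees for Outcome-Driven Variational Inference

We now apply Theorem 1 to the objective (3), first at a fixed time and then with learned termination.

### 4.1 Tightness of the Variational Bound

At time $t$, the evidence and the optimal variational loss are

$$Z_t=\mathbb E_{P_t}e^{-\ell_t},\qquad K_t=\inf_\pi\big\{\mathrm{KL}(P^\pi\|P_t)+\mathbb E^\pi\ell_t\big\}.$$

The variational bound states that $\log(1/Z_t)\le K_t$. The next result is a converse.

**Theorem 3 (Converse Variational Bound).** *Let $D$ be the luck of the exact posterior $dQ=e^{-\ell_t}dP_t/Z_t$. Then*

$$1+K_t\le Ce^{2D}\big(1+\log(1/Z_t)-D\big)\le C/Z_t^2.$$

*If $\ell_t=|f_t|^2$, then also $\sqrt{K_t}\le\sqrt{\log(1/Z_t)-D}+C\sqrt{e^{2D}-1}$.*

*Proof.* See Appendix A.3. ∎

Thus, when the posterior has bounded luck, $1+K_t$ and $1+\log(1/Z_t)$ agree up to a constant factor, however unlikely the outcome is under the action prior. The factor $e^{2D}$ is necessary. For $\ell_1=M^2\eta_0^2$, we have $K_1=M^2$, $Z_1^{-2}=1+2M^2$, and $0\le\log(1/Z_1)-D\le1/2$.

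### 4.2 The Value of a Learned Termination Time

Let $\mathcal L^\star$ be the infimum of (3). Restricting to deterministic termination times gives

$$\mathcal L_{\rm fix}=\inf_t\big\{K_t+\log(1/p_T(t))\big\}.$$

**Theorem 4 (Value of Learned Termination).** *Suppose a variational solution has loss $\mathcal L$ and, with probability at least $1/2$, terminates in a given set of $H$ times. Then $\mathcal L_{\rm fix}\le CH^2(1+\mathcal L)$. In particular, if $p_T$ is supported on $H$ times,*

$$\mathcal L^\star\le\mathcal L_{\rm fix}\le CH^2(1+\mathcal L^\star).$$

*Proof.* See Appendix A.3. ∎

The reason is that conditioning on a typical termination time supplies at most $\log H+O(1)$ nats of luck, which Theorem 1 then removes. Section 6 shows that the exponent is optimal.

## 5 Related Work

Inference conditioned on reaching a goal was studied by Attias [2] and Toussaint and Storkey [3], and our objective is that of Rudner et al. [1]. The optimism of the exact posterior is well known [4]. Paster et al. [5], from whom we borrow the word "luck," show that it can defeat methods that imitate successful trajectories. Brandfonbrener et al. [6] give horizon-dependent guarantees for such methods under nearly deterministic dynamics, and Russo [7] identifies imitation of successes with a trust-region step. Theorem 1 instead compares an executable law with the posterior itself, at any noise level. Modirshanechi et al. [8] show that fixed-time and free-time goal reaching can have different optimal policies. Corollary 1 and Theorem 4 compare their values in linear systems.

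Without actions, Theorem 2 is classical, following from work of Borell [9], Lovász and Simonovits [10], Latała [11], and Guédon [12]. Those results cover any fixed affine policy, but nonlinear feedback destroys log-concavity, and they then fail for individual policies. For Gaussian noise and quadratic cost, risk-sensitive control provides closed forms [13]. To our knowledge, the controlled inequality for general norms and log-concave noise is new, as is Theorem 1.

Our proof uses several existing ideas. The step-by-step coupling is due to Marton [14] and Talagrand [15], and its causal interpretation appears in [16]. Lemma 2 is a finite version of Arveson's interpolation theorem [17], proved by a one-step extension in the manner of Parrott [18]. Lemma 4 carries Borell's argument through dynamic programming. For general log-concave noise, we combine a transport inequality [19] with the recently proved Kannan–Lovász–Simonovits (KLS) conjecture, as presented by Bizeul, Klartag, and Lehec [20]. The KLS theorem is unnecessary for Gaussian or coordinatewise independent noise, where the required Poincaré inequality is classical.

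## 6 Lower Bounds

### 6.1 Hardness of Learning a Termination Time

Consider time-invariant systems $s_{t+1}=As_t+Ba_t+\eta_t$ with standard Gaussian noise, outcome $g=0$, and the true transition likelihood, so that $\ell_t=\frac12|As_t+Ba_t|^2$. Let $p_T$ be uniform on $\{1,\dots,H\}$. The input consists of rational $A,B,s_0$ in binary and $H$ in unary.

**Theorem 5 (Approximation Threshold).** *In this class:*

1. *For every large $H$, some instance has $\mathcal L_{\rm fix}\ge cH^2(1+\mathcal L^\star)$.*
2. *The value $1+\mathcal L^\star$ can be approximated within a factor $O(H^2)$ in polynomial time.*
3. *For every fixed $\epsilon\in(0,1)$, approximating it within $H^{2-\epsilon}$ is NP-hard.*

*Proof.* See Appendix A.4. ∎

The exact posterior in this class is a mixture of $H$ Gaussians and is computable in polynomial time. Unless P = NP, optimizing the variational approximation is therefore harder than exact inference. In the worst case, no efficient method improves on the exponent obtained by trying every fixed horizon.

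### 6.2 The Role of the Assumptions

Neither linearity nor log-concavity can simply be dropped. Take $g=0$, and let $s_1$ be either $\max(\eta_0,0)$ with Gaussian $\eta_0$, or a fair coin in $\{0,1\}$. Then $\Psi(\varepsilon)\ge1/2$ for all $\varepsilon>0$, although $m>0$.

It also matters that actions do not change the noise level. By controlling the variance of a random walk within fixed positive bounds, one can return to the origin at time $n$ with probability of order at least $n^{-\alpha}$, where $\alpha<1/2$ [21]. The mean distance nevertheless remains of order $\sqrt n$ under every control.

## 7 Conclusion

In linear systems with log-concave noise, the distance from a posterior to an executable policy is controlled by how much the posterior changes the noise. This gives sharp comparisons between sparse and dense objectives, between the evidence and its variational bound, and between fixed and learned termination times. Natural next steps are to allow hard action constraints, to treat jointly log-concave noise with dependence across time, and to learn the realizing policy from successful trajectories.

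## References

[1] T. G. J. Rudner, V. H. Pong, R. McAllister, Y. Gal, S. Levine. Outcome-driven reinforcement learning via variational inference. *NeurIPS*, 2021.

[2] H. Attias. Planning by probabilistic inference. *AISTATS*, 2003.

[3] M. Toussaint, A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*, 2006.

[4] S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

[5] K. Paster, S. McIlraith, J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

[6] D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.

[7] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

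[8] A. Modirshanechi, B. Eysenbach, P. Dayan, E. Schulz. Unifying goal-conditioned RL and unsupervised skill learning via control-maximization. arXiv:2605.06145, 2026.

[9] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[10] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

[11] R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, 1999.

[12] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika*, 1999.

[13] D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control*, 1973.

[14] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

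[16] J. Backhoff, M. Beiglböck, Y. Lin, A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 2017.

[17] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 1975.

[18] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.

[19] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

[20] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[21] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

[22] D. Fresen. A multivariate Gnedenko law of large numbers. *Ann. Probab.*, 2013.

[23] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

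[24] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

# Supplementary Material

## A Proofs & Derivations

We use the following known results.

- **(F1)** Every isotropic log-concave $\mu$ satisfies $\operatorname{Var}_\mu\varphi\le C\,\mathbb E_\mu|\nabla\varphi|^2$ [20]. By [19], it follows that every $\nu$ has a coupling $(\xi,\eta)$ of $\mu$ and $\nu$ with $\mathbb E\min(|\xi-\eta|,|\xi-\eta|^2)\le C\,\mathrm{KL}(\nu\|\mu)$. For standard Gaussian $\mu$, there is a coupling with $\mathbb E|\xi-\eta|^2\le2\,\mathrm{KL}(\nu\|\mu)$ [15].
- **(F2)** Products and affine images preserve log-concavity. An isotropic log-concave density in dimension one or two is at most $Ce^{-c|y|}$ [22]. For log-concave $Y$ and any seminorm, $(\mathbb E\|Y\|^2)^{1/2}\le C\,\mathbb E\|Y\|$ [9].
- **(F3)** The Gibbs variational inequality: $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\varphi$.
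- **(F4)** The Prékopa–Leindler inequality: if $0<\lambda<1$ and nonnegative measurable functions satisfy $\varphi(\lambda x+(1-\lambda)y)\ge\varphi_1(x)^\lambda\varphi_2(y)^{1-\lambda}$ for all $x,y$, then $\int\varphi\ge(\int\varphi_1)^\lambda(\int\varphi_2)^{1-\lambda}$.

The following notation is shared by Appendices A.1 and A.5. Set $r=1$ in general and $r=2$ for Gaussian noise, and write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. Let $d_t$ be the $t$-th term of $D(Q)$, and put $d_I=\sum_{t\in I}d_t$ and $D_t=\sum_{k\ge t}d_k$.

Let $W$ be the Euclidean space of noise sequences, and $W_t$ the subspace of sequences that vanish before time $t$. For $h\in W$, let $h_I$ be $h$ with all blocks outside $I$ set to zero, and identify $h_t$ with $h_{\{t\}}$. Define

$$\tilde\eta^{\,t}=\eta-\mathbb E_Q[\eta\mid\mathcal F_t]\in W_t,\qquad S_t=\mathbb E_Q\big[\tilde\eta^{\,t}(\tilde\eta^{\,t})^\top\big],$$

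where $S_t$ is regarded as an operator on $W_t$. Finally, let

$$V_t=\{w\in L^2(Q):\mathbb E_Q[w\mid\mathcal F_t]=0\},\qquad\Pi w=\mathbb E_Q[w\eta].$$

Both $W_t$ and $V_t$ decrease with $t$. A *causal inverse on $W_t$* is a linear map $R:W_t\to V_t$ such that $\Pi Rh=h$ and $RW_k\subseteq V_k$ for all $k\ge t$.

### A.1 Posterior Realization

*Proof of Proposition 1.* In the warm-up, $D=(\sigma^2-1)/2-\log\sigma$, which takes every nonnegative value. Put $v=1-\sigma^2\le2(1-\sigma)$. Then

$$e^{2D}-1=\frac{e^{-v}-1+v}{\sigma^2}\le\frac{2(1-\sigma)^2}{\sigma^2}.$$

By (2), every coupling satisfies

$$\mathbb E|\hat X-X|_Q\ge\frac{\mathbb E|\xi_0-\eta_0|}{\sigma}\ge\frac{1-\sigma}\sigma\,\mathbb E|\xi_0|.$$

The claim follows because $\mathbb E|\xi_0|>1/\sqrt2$. ∎

*Proof of Theorem 1.* Take the process $(X,\xi)$ from Lemma 3 and put $h=\xi-\eta$.

**Step 1: A causal inverse gives a policy.** Let $R$ be a causal inverse on $W$. Define a deterministic linear map from $W$ to trajectory space by

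$$\Gamma z=\mathbb E_Q[(Rz)X].$$

The noise coordinates of $\Gamma z$ equal $\Pi Rz=z$. If $z\in W_t$, the $a_t$-coordinate of $\Gamma z$ is zero, because $Rz\in V_t$ and $a_t$ is $\mathcal F_t$-measurable. Thus $(\Gamma h)_{a_t}$ depends only on $h_0,\dots,h_{t-1}$.

Set $\hat X=X+\Gamma h$. Its noise coordinates are $\xi$. All coordinates of $\hat X$ preceding $\xi_t$ are determined by the joint past, given which $\xi_t\sim\mu_t$. Hence the law of $\hat X$ has zero luck and equals $P^\pi$ for some policy $\pi$. By definition of the Mahalanobis norm,

$$|\hat X-X|_Q\le\|Rh\|_{L^2(Q)}.\tag{4}$$

Here $Rh$ is a random element of $L^2(Q)$. It remains to choose $R$ so that the right side is small in $L^r$.

**Step 2: Small luck.** Lemmas 1(a) and 2 give, for every $t$, a causal inverse on $W_t$ of operator norm at most $Ce^{D_t}$. If $D\le1$, use this inverse with $t=0$. Lemma 3 bounds (4) in $L^r$ by $C\sqrt D$, as required.

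**Step 3: Large luck.** Suppose $D>1$. Partition the times $t<n$ into intervals

$$I_j=\{t:j\le D-D_t<j+1\},\qquad j=0,1,\dots$$

For each nonempty $I_j$, let $b_j$ and $t_j$ be its first and last elements, and put $I_j'=I_j\setminus\{t_j\}$. Then

$$d_{I_j'}=D_{b_j}-D_{t_j}<1,\qquad D_{t_j}\le D_{b_j}\le D-j.$$

Let $R^{(j)}$ be the causal inverse on $W_{b_j}$ from Step 2, and let $R_t^0$ be the map in Lemma 2. Define

$$Rh=\sum_j\big(R^{(j)}h_{I_j'}+R^0_{t_j}h_{t_j}\big).$$

This is a right inverse of $\Pi$ that sends the time-$t$ block into $V_t$, so it is causal. By Lemma 3, $\|h_{I_j'}\|_r\le C$. The first term of the $j$-th summand therefore contributes at most $Ce^{D-j}$.

For the second term, write $t=t_j$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $S_t$, and let $v$ be a unit eigenvector for $\lambda_1$. Then

$$\|R_t^0h_t\|_{L^2(Q)}\le\lambda_1^{-1/2}|\langle v,h_t\rangle|+\lambda_2^{-1/2}|h_t|,\tag{5}$$

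where the last term is absent if $\dim W_t=1$.

If the time-$t$ block of $v$ vanishes, so does the first term of (5). Otherwise, let $v'$ be that block normalized to unit length. Isotropy gives $\|\langle v,h_t\rangle\|_r\le1+\|\langle v',\eta\rangle\|_r$, so Lemma 1(a) bounds the first term in $L^r$ by $Ce^{D_t}$.

For the last term, Lemma 1(b) gives $\lambda_2^{-1}\le(\lambda_1\lambda_2)^{-1/2}\le Ce^{D_t}$. Lemma 3 gives $\|h_t\|_r\le C(1+D_t)\le Ce^{D_t/2}$. This term is therefore also at most $Ce^{D_t}$ in $L^r$.

Summing over $j$ bounds (4) in $L^r$ by $\sum_{j\ge0}Ce^{D-j}\le Ce^D$. Since $D>1$, this is at most $C\sqrt{e^{2D}-1}$. ∎

### A.2 Sparse and Dense Outcome Objectives

*Proof of Theorem 2.* Suppose a policy has $\|f(X)\|<\varepsilon$ with probability $\delta>0$. Intersect this event with a bound on $|X|$ large enough to retain probability $\delta/2$, and let $Q$ be the conditional law. It has finite second moments, and $D(Q)\le\log(2/\delta)$ by (1). Theorem 1 and (2) give a policy with

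$$\mathbb E\|f(\hat X)\|\le\varepsilon+\varepsilon\,\mathbb E|\hat X-X|_Q\le C\varepsilon/\delta.$$

Taking the supremum over the original policy proves $m\Psi(\varepsilon)\le C_0\varepsilon$ for a universal $C_0$.

Markov's inequality gives $\Psi(\rho)\ge1-m/\rho$. Taking $\rho=2m$, or $\rho\downarrow0$ if $m=0$, completes the proof of the last assertion.

For the tail bound, we may assume $\Psi(\varepsilon)>0$. Put $\rho=3C_0\varepsilon/\Psi(\varepsilon)$, so that $\Psi(\rho)\ge2/3$. Lemma 4 implies $1-\Psi(v\rho)\le2\cdot2^{-v/2}$ for $v>1$, and this bound is trivial for $v\le1$. Take $v=u\Psi(\varepsilon)/(3C_0)$. ∎

### A.3 Fixed- and Unknown-Time Variational Objectives

**Proposition 2 (Transfer of Variational Loss).** *Let $Q$ be a law of $X_{\le t}$ with $\mathrm{KL}(Q\|P_t)<\infty$ and luck $D$. Put $J=\mathrm{KL}(Q\|P_t)-D$. Then*

$$1+K_t\le Ce^{2D}\Big(1+J+(\mathbb E_Q\|f_t\|^2)^{p/2}\Big).$$

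*Proof.* Since $P_t$ is standard Gaussian, (F3) shows that $Q$ has finite second moments. Apply the construction in Theorem 1. Write $\Delta=\hat X-X$ and $\beta^2=\mathbb E|\Delta|_Q^2\le C(e^{2D}-1)$. Let $u=(u_k)$ be the action coordinates of $\Delta$.

Let $\nu_k$ be the $Q$-conditional law of $a_k$ given its past, with mean $\bar a_k$. The chain rule gives $J=\sum_k\mathbb E\,\mathrm{KL}(\nu_k\|\mathcal N(0,I))$. Applying (F3) to linear functions gives $\mathbb E|\bar a|^2\le2J$.

Given the joint past, the executed action has law $\nu_k$ shifted by $u_k$. This shift changes its divergence from the prior by $\langle u_k,\bar a_k\rangle+|u_k|^2/2$. Averaging out the imagined variables can only decrease the divergence, so

$$\mathrm{KL}(P^\pi\|P_t)\le J+\mathbb E\langle u,\bar a\rangle+\tfrac12\mathbb E|u|^2.\tag{6}$$

By the chain rule and convexity, the $Q$-law of the whole action sequence $a$ has divergence at most $J$ from the standard Gaussian. For a unit vector $v$, applying (F3) to $\langle v,a\rangle^2/4$ gives $\mathbb E_Q\langle v,a\rangle^2\le4(1+J)$. Inequality (2) then yields $|u|^2\le4(1+J)|\Delta|_Q^2$. Substituting into (6) and using Cauchy–Schwarz,

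$$1+\mathrm{KL}(P^\pi\|P_t)\le(1+2\beta)^2(1+J).$$

Finally, (2) and Minkowski's inequality give $\mathbb E^\pi\ell_t\le(1+\beta)^p(\mathbb E_Q\|f_t\|^2)^{p/2}$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 3.* The posterior satisfies $J+\mathbb E_Q\ell_t=\log(1/Z_t)-D$. Call this nonnegative quantity $b$. The posterior is log-concave, so (F2) gives $(\mathbb E_Q\|f_t\|^2)^{p/2}\le C\,\mathbb E_Q\ell_t$. Proposition 2 now gives

$$1+K_t\le Ce^{2D}(1+b)=CZ_t^{-2}e^{-2b}(1+b)\le CZ_t^{-2}.$$

If $\ell_t=|f_t|^2$, let $f_0$ be the linear part of $f_t$ as a function of $X_{\le t}$. The posterior has precision matrix $I+2f_0^\top f_0$, so $\frac12|u|^2+|f_0\Delta|^2\le\frac12|\Delta|_Q^2$. Add $\mathbb E|f_t(X)+f_0\Delta|^2$ to (6) and apply Cauchy–Schwarz to the two cross terms together. This gives $K_t\le(\sqrt b+\beta/\sqrt2)^2$. ∎

*Proof of Theorem 4.* Assume $\mathcal L<\infty$. Let $q_t=\Pr(T=t)$. When $q_t>0$, let $Q_t$ be the law of $X_{\le t}$ given $T=t$, and put $b_t=\mathrm{KL}(Q_t\|P_t)+\mathbb E_{Q_t}\ell_t$. Then

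$$\mathcal L=\sum_tq_t\Big(\log\frac{q_t}{p_T(t)}+b_t\Big).$$

The negative part of $\log(q_t/p_T(t))$ is at most $p_T(t)/q_t$. Hence

$$\sum_tq_t\Big(\log_+\frac{q_t}{p_T(t)}+b_t\Big)\le\mathcal L+1.$$

By Markov's inequality, the times at which the parenthesis exceeds $4(\mathcal L+1)$ have total mass at most $1/4$. Some time $t$ in the given set therefore satisfies

$$q_t\ge\frac1{4H},\qquad b_t\le4(\mathcal L+1),\qquad\log\frac1{p_T(t)}\le\log(4H)+4(\mathcal L+1).$$

Let $Q'$ be $Q_t$ conditioned on $\ell_t\le2b_t$, an event of probability $\theta\ge1/2$. Extend the policy arbitrarily after termination. Then $Q'$ is its law conditioned on an event of probability at least $1/(8H)$, so (1) gives $e^{D(Q')}\le8H$.

Splitting the divergence over the conditioning event and its complement gives

$$\theta\,\mathrm{KL}(Q'\|P_t)\le\mathrm{KL}(Q_t\|P_t)+\log2.$$

Also $(\mathbb E_{Q'}\|f_t\|^2)^{p/2}\le2b_t$. Proposition 2 yields $K_t\le CH^2(1+\mathcal L)$. Adding $\log(1/p_T(t))$ completes the proof. ∎

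### A.4 The Approximation Threshold

*Proof of Theorem 5.* Each $K_t$ is computed by the standard soft Riccati recursion. An action step takes a Schur complement and adds a log-determinant, and a noise step adds a trace. The quadratic forms involved are Schur complements of a rational matrix of polynomial size, so their entries have polynomial bit length. Thus $\mathcal L_{\rm fix}$ is computable to constant additive accuracy in polynomial time, and Theorem 4 gives part 2.

**Construction.** Take a graph on $\{1,\dots,H\}$, where $H\ge50$, with independence number $\alpha$. Let $N_j$ be the coordinate projection of $\mathbb R^H$ onto vertex $j$ and its neighbors, and let $e_j$ be the $j$-th basis vector. Put $\lambda=H^3$ and $M=\lambda^{H+1}$.

Actions lie in $\mathbb R^H$. The state consists of registers $x^1,\dots,x^H\in\mathbb R^H$, clock coordinates $\kappa^0,\dots,\kappa^H\in\mathbb R$, scalars $z,y'$, and a vector $y\in\mathbb R^H$. The map $(s,a)\mapsto As+Ba$ is given by

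$$x^1\leftarrow a,\quad x^{j+1}\leftarrow x^j,\quad\kappa^0\leftarrow0,\quad\kappa^{j+1}\leftarrow\kappa^j,\quad z\leftarrow0,$$

$$y'\leftarrow H^2Mz,\qquad y\leftarrow\sum_{j=1}^H\lambda^j(N_jx^j-\kappa^je_j).$$

Initially $\kappa^0=M$ and all other coordinates are zero. The instance has polynomial bit length.

The variables $z_1,\dots,z_H$ are independent standard Gaussians, independent of $a_0$. For $1\le t\le H$,

$$2\ell_t=H^4M^2z_t^2+|Y_t|^2+E_t,$$

where $E_t=|a_t|^2+\sum_{j<H}|x_t^j|^2+\sum_{j<H}(\kappa_t^j)^2$ and

$$Y_t=\lambda^t(N_ta_0-Me_t)+\sum_{j=1}^{t-1}\lambda^jN_ja_{t-j}+\omega_t.$$

Here $\omega_t$ collects the noise in the registers and the clock. Each such coordinate has accumulated noise variance at most $H$. Thus $(\mathbb E|\omega_t|^2)^{1/2}\le4H\lambda^H$ and $\sum_t\mathbb E|\omega_t|^2\le16M^2/H^3$. We claim that

$$\frac{H^4M^2}{16\alpha^2}\le\mathcal L^\star\le C\,\frac{H^4M^2}{\alpha^2}.\tag{7}$$

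**Upper bound.** Let $U$ be a maximum independent set. Draw $a_0\sim\mathcal N(M\mathbf 1_U,I)$ and all later actions from the prior. Terminate at a time in $U$, using the stopping rule that minimizes $\mathbb Ez_T^2$.

With $k$ opportunities, this minimum $v_k$ satisfies $v_1=1$ and

$$v_{k+1}=\mathbb E\min(z^2,v_k)\le v_k-cv_k^{3/2}.$$

Therefore $v_{k+1}^{-1/2}\ge v_k^{-1/2}+c/2$, and $v_\alpha\le C/\alpha^2$.

The action divergence is $M^2\alpha/2$, and the termination divergence is at most $\log H$. For $t\in U$ we have $N_t\mathbf 1_U=e_t$, so $Y_t$ is centered and $(\mathbb E|Y_t|^2)^{1/2}\le6H\lambda^H$. Also $\mathbb EE_t\le CHM^2$. Summing over $t\in U$, all terms other than the $z_T^2$ term contribute at most $CH^2M^2$. Since $\alpha\le H$, the upper bound follows.

**Lower bound.** Consider any solution. We may assume $\mathcal L\le H^4M^2$. Applying (F3) to $|a_k|^2/4$ at each step gives

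$$\mathbb E\sum_{k\le T}|a_k|^2\le4\mathcal L+2H(H+1)\le5H^4M^2.$$

The set $U(a_0)=\{t:|N_ta_0-Me_t|<M/2\}$ is independent. Indeed, membership of $t$ forces the $t$-th coordinate of $a_0$ above $M/2$, while membership of a neighbor forces it below $M/2$. Consider the events

$$\max_{k\le T}|a_k|\le10H^2M,\qquad\max_t|\omega_t|\le M,\qquad|z_t|\ge\frac1{2\alpha}\ \text{ for all }t\in U(a_0).$$

The first two each fail with probability at most $1/20$, by Markov's inequality. The third fails with probability at most $2/5$, by a union bound and independence from $a_0$. All three therefore hold with probability at least $1/2$.

Suppose they hold. If $T\in U(a_0)$, then $2\ell_T\ge H^4M^2/(4\alpha^2)$. Otherwise,

$$|Y_T|\ge\lambda^{T-1}M(\lambda/2-20H^2-1)\ge H^2M,$$

and the same bound holds. Since $\mathcal L\ge\mathbb E\ell_T$, this proves (7).

**Consequences.** Every fixed time has loss at least $H^4M^2/2$. Comparing with (7) for the edgeless graph proves part 1. By (7), an $H^{2-\epsilon}$-approximation of $1+\mathcal L^\star$ gives an $O(H^{1-\epsilon/2})$-approximation of $\alpha$. For every $\epsilon'>0$, approximating the independence number of an $H$-vertex graph within $H^{1-\epsilon'}$ is NP-hard [23]. This proves part 3. ∎

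### A.5 Lemmas

**Lemma 1.** *Write $\sigma_t(v)=(v^\top S_tv)^{1/2}$.*

*(a) For unit vectors $v,v'\in W_t$, we have $1+\|\langle v',\eta\rangle\|_r\le Ce^{D_t}\sigma_t(v)$. In particular, $S_t\succeq ce^{-2D_t}I$.*

*(b) For orthonormal $v_1,v_2\in W_t$, we have $\sigma_t(v_1)\sigma_t(v_2)\ge ce^{-D_t}$.*

*Proof.* Let $\mu=\bigotimes_{k\ge t}\mu_k$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(Q(\eta_{\ge t}\in\cdot\mid\mathcal F_t)\,\|\,\mu\big)=\sum_{k\ge t}\mathbb E\,\mathrm{KL}\big(Q(\eta_k\in\cdot\mid\mathcal F_t,\eta_t,\dots,\eta_{k-1})\,\|\,\mu_k\big).$$

By convexity, conditioning on the larger field $\mathcal F_k$ can only increase the $k$-th term. The sum is therefore at most $D_t$.

By (F2), or directly in the Gaussian case, every orthogonal projection of $\mu$ onto a line or plane has density at most $Ce^{-2c_0|y|^r}$, for a universal $c_0>0$. Write $m_v=\mathbb E_Q[\langle v,\eta\rangle\mid\mathcal F_t]$.

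For (a), take $\rho>\sigma_t(v)$ and

$$\varphi(y)=-|\langle v,y\rangle-m_v|/\rho+c_0|\langle v',y\rangle|^r.$$

Use orthonormal coordinates on the span of $v$ and $v'$, with the first axis along $v$. Then

$$\int e^\varphi d\mu\le C\int e^{-|y_1-m_v|/\rho}\,e^{-c_0|y|^r}dy\le C\rho.$$

On the other hand, $\mathbb E_Q\varphi(\eta)\ge-1+c_0b^r$, where $b=\|\langle v',\eta\rangle\|_r$. Applying (F3) conditionally on $\mathcal F_t$ and averaging gives $e^{c_0b^r}\le C\rho e^{D_t}$. Now use $1+b\le Ce^{c_0b^r}$ and let $\rho\downarrow\sigma_t(v)$.

For (b), take $\rho_i>\sigma_t(v_i)$ and $\varphi(y)=-\sum_{i=1}^2|\langle v_i,y\rangle-m_{v_i}|/\rho_i$. Then $\int e^\varphi d\mu\le C\rho_1\rho_2$ and $\mathbb E_Q\varphi(\eta)\ge-2$. Conclude in the same way. ∎

**Lemma 2.** *For $h\in W_t$, let $R_t^0h=\langle S_t^{-1}h,\tilde\eta^{\,t}\rangle$. Then $R_t^0h\in V_t$, $\Pi R_t^0h=h$, and $\|R_t^0h\|_{L^2(Q)}^2=h^\top S_t^{-1}h$. If $S_k\succeq\Lambda^{-2}I$ for all $k\ge t$, there is a causal inverse on $W_t$ of operator norm at most $\Lambda$.*

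*Proof.* The first assertions follow from the definitions. For $w\in V_t$, we also have $\mathbb E_Q[wR_t^0h]=\langle S_t^{-1}h,\Pi w\rangle$. Hence the range of $R_t^0$ is orthogonal to $V_t\cap\ker\Pi$.

We construct the causal inverse by backward induction, starting from $W_n=\{0\}$. Suppose $R$ has been constructed on $W_{t+1}$. On that space, $N=R-R_t^0$ takes values in $V_t\cap\ker\Pi$. By orthogonality,

$$\|Nh\|^2_{L^2(Q)}\le q(h):=\Lambda^2|h|^2-\|R_t^0h\|^2_{L^2(Q)}.$$

The quadratic form $q$ is positive semidefinite on all of $W_t$. Therefore $W_{t+1}$ has a $q$-orthogonal complement in $W_t$, and the projection $E:W_t\to W_{t+1}$ along this complement satisfies $q(Eh)\le q(h)$.

The map $R_t^0+NE$ extends $R$, takes values in $V_t$, and is a right inverse of $\Pi$. Using orthogonality again,

$$\|R_t^0h+NEh\|^2_{L^2(Q)}\le\|R_t^0h\|^2_{L^2(Q)}+q(h)=\Lambda^2|h|^2.\qquad∎$$

**Lemma 3.** *There is a process $(X,\xi)$, generated in time order, with the following properties. Given the joint past, $a_t$ has its $Q$-conditional law. Given the joint past including $a_t$, the pair $(\xi_t,\eta_t)$ has marginals $\mu_t$ and $Q(\eta_t\in\cdot\mid\mathcal F_t)$. In particular, $X\sim Q$. For every set $I$ of times, $h=\xi-\eta$ satisfies*

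$$\|h_I\|_r\le C\big(\sqrt{d_I}+d_I\big).$$

*Proof.* At each step, use an optimal coupling for the relevant cost in (F1). These couplings can be chosen measurably in the past [24, Corollary 5.22]. For Gaussian noise, summing gives $\mathbb E|h_I|^2\le2d_I$. In general, separate the blocks according to their size:

$$\mathbb E|h_I|\le\Big(\sum_{t\in I}\mathbb E\big[|h_t|^2\mathbf 1_{|h_t|\le1}\big]\Big)^{1/2}+\sum_{t\in I}\mathbb E\big[|h_t|\mathbf 1_{|h_t|>1}\big]\le\sqrt{Cd_I}+Cd_I.\qquad∎$$

**Lemma 4.** *If $\Psi(\rho)\ge2/3$ and $v>1$, then $1-\Psi(v\rho)\le2^{-(v+1)/2}$.*

*Proof.* Define $\Phi_\rho$ on trajectory prefixes by backward induction. On complete trajectories, it is the indicator of $\|f(x)\|<\rho$. At a noise step, integrate against $\mu_t$, and at an action step, take the supremum. Both operations preserve lower semicontinuity. The suprema may therefore be restricted to rational actions, which gives measurable near-optimal policies. Thus $\Phi_\rho(\varnothing)=\Psi(\rho)$.

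Put $\lambda=2/(v+1)$. We claim that prefixes $x,y$ of equal length satisfy

$$1-\Phi_\rho(\lambda x+(1-\lambda)y)\ge\big(1-\Phi_{v\rho}(x)\big)^\lambda\,\Phi_\rho(y)^{1-\lambda}.\tag{8}$$

For complete trajectories, the right side vanishes unless $\|f(x)\|\ge v\rho$ and $\|f(y)\|<\rho$. In that case,

$$\|f(\lambda x+(1-\lambda)y)\|\ge\lambda v\rho-(1-\lambda)\rho=\rho,$$

so (8) holds. A noise step preserves (8) by (F4) and log-concavity of the density of $\mu_t$.

At an action step, take any actions $a,a''$ and choose $a'$ with $a=\lambda a'+(1-\lambda)a''$. Apply (8) to $(x,a')$ and $(y,a'')$, and use $\Phi_{v\rho}(x,a')\le\Phi_{v\rho}(x)$. Taking the infimum over $a$ and the supremum over $a''$ gives (8) for $x,y$.

At the empty prefix, (8) yields

$$1-\Psi(v\rho)\le\Psi(\rho)\left(\frac{1-\Psi(\rho)}{\Psi(\rho)}\right)^{1/\lambda}\le2^{-(v+1)/2}.\qquad∎$$
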